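\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\tcolorboxenvironment{theorem}{colback=white,colframe=blue!50!black,boxrule=0.8pt}

\title{Is there another way to align tokens?\\
A Converse for Optimal Transport with Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers can solve entropic optimal transport (OT) with a known circuit: one attention head scores the transport cost, a second scores its transpose, and an auxiliary token exposes their normalizers. We prove that this circuit is unavoidable. Consider a transformer with $H$ heads, looped to a stable fixed point, that outputs the OT solution exactly at a single prompt length $n\ge 12H+21$. Then one head attends between distinct tokens along the optimal plan, up to row and column scaling. Another attends along the transposed plan, and the prompt contains an auxiliary token. The width, the feedforward networks and the weights are unrestricted, and the linear dependence on $H$ is optimal. On prompts with repeated points, we also prove that these heads hold the dual variables and that editing their scores edits the transport cost exactly. As an application, an algebraic cost can be solved by one transformer at all lengths if and only if it has finite rank. The proof uses the Ax--Schanuel theorem to turn agreement on inputs into agreement under interventions on attention.
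\end{abstract}

\section{Introduction}

Theoretical accounts of transformer mechanisms usually proceed by construction. One exhibits weights that run a known algorithm and compares them with a trained model \citep{oswald}. A construction shows that a mechanism is possible. It does not show that a model which solves the task uses that mechanism. The gap is real: different attention patterns can give the same predictions \citep{jain}, and one behavior can admit many mechanistic explanations \citep{meloux}.

We close this gap for exact solutions of \emph{token alignment}. The model receives points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\R^d$ and must return the matched points
\begin{equation}\label{eq:task}
T_i=\sum_{j=1}^n P_{ij}\,y_j,
\end{equation}
where $P$ is the entropy-regularized OT plan. Only these outputs are prescribed. We ask what they force inside the model.

\subsection{Alignment with OT}
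\citet{daneshmand} observed that attention weights approach an OT plan across layers, both in translation and in transformers trained to match points. That work also found that performance depends on an engineered prompt. It explained these observations by constructing a layer that performs adaptive gradient descent on the OT dual. Up to row and column offsets, one head of this layer scores the cost and a second scores the transposed cost. The offsets hold the dual variables. An extra token lets both heads read the normalizers that softmax would otherwise discard.

\subsection{Why a Converse Is Not Automatic}
A transformer has other resources. An averaging head can pass enough moments to describe the whole prompt, and a wide feedforward network can then approximate \eqref{eq:task} with no alignment in the attention at all \citep{segol}. With enough heads, there are even exact solutions in which no head follows the plan (Proposition~\ref{prop:sharp}). Looping adds more power, since a fixed point can solve nonlinear equations. A converse that allows arbitrary width therefore cannot rest on an information bottleneck.

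\subsection{Contributions}
\paragraph{Contribution (1): The mechanism is necessary.}
Every transformer with $H$ heads that solves OT at one length $n\ge12H+21$ contains both heads of the known construction (Theorem~\ref{thm:main}). No genericity or minimality is assumed.

\paragraph{Contribution (2): The mechanism is causal.}
On prompts with repeated points, editing these heads alone changes the cost that the model optimizes, by exactly the amount of the edit (Theorem~\ref{thm:edit}). The same heads hold the dual variables (Theorem~\ref{thm:dual}).

\paragraph{Contribution (3): Prompts and costs.}
The auxiliary token cannot be replaced by wider layers, richer token features or more iterations. We also determine which algebraic costs a fixed transformer can solve (Corollary~\ref{cor:cost}). For such costs, this settles the exact form of a question raised by \citet{daneshmand}.

\section{Background}

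\subsection{Entropy regularization}
Fix $\lambda>0$ and open balls $X,Y\subset\R^d$, and put $\Omega=X\times Y$. The cost $c:\Omega\to\R$ is \emph{algebraic}, by which we mean that it is built from affine maps, products, and rational powers of positive quantities. We exclude costs of the form $c_1(x)+c_2(y)$, whose plan is always uniform. The main example is $c(x,y)=\|x-y\|^2$. Write
\[
C_{ij}=c(x_i,y_j),\qquad g_{ij}=-C_{ij}/\lambda .
\]
The plan $P$ minimizes $\sum_{ij}P_{ij}(C_{ij}+\lambda\log P_{ij})$ over doubly stochastic matrices. It is the unique doubly stochastic matrix of the form
\begin{equation}\label{eq:plan}
P_{ij}=a_i\,e^{g_{ij}}\,b_j,\qquad a_i,b_j>0,
\end{equation}
and $(a,b)$ is unique up to $(a,b)\mapsto(ta,b/t)$ \citep{sinkhorn,cuturi}. The dual variables are $\lambda\log a$ and $\lambda\log b$.

\subsection{Softmax Self-attention}
A head computes a query $Q_i$, a key $K_i$ and a value $V_i$ as affine functions of the current representation of token $i$. It returns
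\[
o_i=\sum_jA_{ij}V_j,\qquad A_{ij}=\frac{e^{s_{ij}}}{\sum_l e^{s_{il}}},\qquad s_{ij}=\langle Q_i,K_j\rangle,
\]
where the sums run over all tokens. The \emph{dimension} of the head is that of its queries.

Most work connecting attention to OT concerns what can be represented or learned. \citet{sander} build Sinkhorn normalization into the layer, \citet{cole} study in-context learning of transport maps, and \citet{furuya} prove universal approximation of in-context maps.

The closest converse results concern identifiability. They describe when two networks compute the same function, for one multi-head layer \citep{tran}, deep linear attention \citep{henry}, deep single-head attention \citep{kondaa}, LLaMA-style decoders \citep{kondab}, and an attention layer repeated finitely many times \citep{chen}. These results compare finite-depth networks within one family. Here the target is the solution of an optimization problem, and the model may iterate an arbitrary block indefinitely.

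\subsection{The Prompt}
As in \citet{daneshmand}, data token $i$ carries the pair $z_i=(x_i,y_i)$, so a prompt is a point $Z\in\Omega^n$. The model may append any finite number of \emph{auxiliary tokens} with fixed inputs. These attend and are updated like other tokens. They include what are often called attention sinks \citep{xiao}. Engineered columns, such as squared norms, are computed by the token-wise maps below. There are no positional encodings or masks.

\subsection{Transformer}\label{sec:model}
Each token has a state vector of arbitrary dimension. A \emph{block} reads the inputs $Z$ and the states $S$ and applies finitely many sublayers. It returns new states $\Phi(Z,S)$ and an output in $\R^d$ for each data token. A sublayer either appends the results of attention heads to each token or applies a \emph{token-wise map}. All data tokens use the same map, and auxiliary tokens may use their own.

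A token-wise map is any finite composition of affine maps, products, exponentials, and logarithms or rational powers of positive quantities. This covers residual connections, LayerNorm, RMSNorm, and feedforward networks of any size with sigmoid, tanh, softplus, SiLU, SwiGLU or the tanh form of GELU. We write $H$ for the total number of heads in the block. The block is iterated, as in looped and equilibrium models \citep{giannou,bai}.

\begin{definition}\label{def:solve}
A transformer \emph{solves OT at length $n$} if there is a continuous map $Z\mapsto S(Z)$ on $\Omega^n$ such that:
\begin{enumerate}
\item[(i)] $S(Z)=\Phi(Z,S(Z))$, and $I-\partial_S\Phi$ is invertible there;
\item[(ii)] permuting the data tokens permutes their states and preserves the auxiliary states;
\item[(iii)] the output at data token $i$ is $T_i$.
\end{enumerate}
\end{definition}

Continuity, (i) and (ii) are automatic if, on every prompt, the loop started at zero converges to a fixed point at which $\partial_S\Phi$ has spectral radius below one. They also hold for a transformer without a loop, whose block ignores $S$. By the implicit function theorem, all quantities at the fixed point are analytic in $Z$. Hence (iii) follows from zero squared loss under any prompt distribution with a density. The weights may depend on $n$. Appendix~\ref{app:examples} shows that the layer of \citet{daneshmand} meets the definition once an averaging head fixes the free shift of its dual variables.

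\subsection{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$g$, $P$, $T_i$ & Log-kernel $-C/\lambda$, optimal plan, matched points\\
$a,b$ & Scalings in \eqref{eq:plan}\\
$H$ & Number of heads in the block\\
$s^h$, $A^h$ & Scores and weights of head $h$ between data tokens, at the fixed point\\
$V^h_j$ & Value of head $h$ at token $j$\\
$\kappa(s)$ & The function $s_{13}-s_{14}-s_{23}+s_{24}$ on $\Omega^n$\\
$\one_G$ & Indicator vector of a set $G$ of data tokens\\
\bottomrule
\end{tabular}
\end{center}
Call a head \emph{forward} if, on every prompt, there are offsets $p^h,q^h\in\R^n$ with
\begin{equation}\label{eq:forward}
s^h_{ij}=g_{ij}+p^h_i+q^h_j\qquad(i\ne j).
\end{equation}
Equivalently, $A^h$ agrees off the diagonal with a row and column rescaling of $P$. Call a head \emph{backward} if \eqref{eq:forward} holds with $g_{ji}$ in place of $g_{ij}$.

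\section{The Mechanism That OT Forces on Softmax Attention}

Our main result recovers the three components of the known circuit from the outputs alone.

\begin{theorem}[Necessity]\label{thm:main}
Suppose that a transformer with $H$ heads solves OT at some length $n\ge12H+21$. Then
\begin{enumerate}
\item[(a)] it has a forward head;
\item[(b)] it has a different head that is backward;
\item[(c)] it has at least one auxiliary token.
\end{enumerate}
For a forward or backward head of dimension at most $n/2-2$, the defining identity also holds for $i=j$.
\end{theorem}

So, when the prompt is long compared with the heads, alternately normalizing the rows and columns of one attention matrix recovers the entire plan. The task never asks for this matrix. Even the temperature of the head is determined: it must be $\lambda$.

Part (c) supplies a lower bound for prompt engineering. It is familiar that mean aggregation loses multiplicities \citep{xu}, and \citet{ranmilo} shows that sinks are needed for certain trigger-conditional tasks. In contrast, OT has no trigger and is unchanged when every token is duplicated. It still requires an auxiliary token.

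A head could resemble the plan without affecting the answer. The next theorem rules this out for the forward and backward heads taken together. A \emph{group} is a set of identical data tokens.

\begin{theorem}[Editing the cost]\label{thm:edit}
Suppose that a transformer with $H$ heads solves OT at length $n$. Take a prompt containing disjoint groups $G_1,\dots,G_k$ of a common size $m\ge4H+7$. Let $E\in\R^{n\times n}$ be sufficiently small, constant on each block $G_I\times G_J$, and zero elsewhere. Add $E$ to the scores of every forward head and $E^\top$ to those of every backward head, and change nothing else.

The edited model has a unique fixed point near the original one. Its outputs there are exactly the matched points for the cost matrix $C-\lambda E$.
\end{theorem}

Repeating every point $m$ times does not change the matched points. A model that works at all lengths therefore solves every small perturbation of every instance in this way, although the perturbed matrix need not come from any points in $\R^d$. In particular, a transformer that sorts numbers by entropic OT contains a solver for all nearby cost matrices.

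We can also locate the dual variables.

\begin{theorem}[Dual variables]\label{thm:dual}
Suppose that a transformer with $H$ heads solves OT at length $n$. Take a prompt in which every data token occurs at least $8H+14$ times and the $T_i$ are not all equal. There are affine functions $\ell^h$, which may depend on the prompt, such that for every $j$,
\[
b_j=\sum_{h\text{ forward}}e^{q^h_j}\ell^h(V^h_j),\qquad
a_j=\sum_{h\text{ backward}}e^{q^h_j}\ell^h(V^h_j).
\]
If there is only one forward head, then
\[
P_{ij}=\frac{A_{ij}\,\ell(V_j)}{\sum_{l=1}^nA_{il}\,\ell(V_l)} .
\]
\end{theorem}

This is informative when there are many more distinct tokens than value coordinates. The dual variables must then lie in the score offsets, in a linear readout of the values, or in a combination of the two. Both extremes occur: the circuit of \citet{daneshmand} uses offsets, whereas multiplicative Sinkhorn iterations use values. The rescaling in Theorem~\ref{thm:main} therefore cannot be dropped. The last formula also fits the finding of \citet{kobayashi} that weighting attention by value norms improves word alignments.

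\section{Consequences and Limits}

\subsection{The Number of Heads}
The linear threshold in Theorem~\ref{thm:main} is optimal up to its constant.

\begin{proposition}\label{prop:sharp}
For the quadratic cost and every $n\ge4$, some transformer with $2n+1$ heads solves OT at length $n$ and has no forward or backward head.
\end{proposition}

\subsection{General Costs}
\citet{daneshmand} asks whether softmax attention can solve OT for general costs, and conjectures that feedforward layers make approximation possible. For exact solutions there is a dichotomy. Say that $c$ has \emph{finite rank} if it is a finite sum of products $f(x)f'(y)$ on $\Omega$.

\begin{corollary}\label{cor:cost}
If $c$ has finite rank, one transformer with three heads solves OT at every length. Otherwise, any transformer that solves OT at length $n$ has more than $(n-21)/12$ heads or a head of dimension greater than $n/2-2$.

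In particular, let $d\ge2$, let $X$ and $Y$ be disjoint, and let $p>0$ be rational. One transformer can solve OT with cost $\|x-y\|^p$ at all lengths if and only if $p$ is an even integer.
\end{corollary}

\subsection{Small Loss}
The functions $\kappa(s^h)$ and $\kappa(g)$ are logarithmic cross-ratios of $A^h$ and $P$. Their difference measures the discrepancy between attention and plan after removing row and column scalings. It must vanish with the loss.

\begin{corollary}\label{cor:loss}
Fix an architecture with $H\ge1$ and a length $n\ge12H+21$. Consider an open set of weights with fixed points that satisfy (i) and (ii) and are jointly continuous in the weights and the prompt. Let $\mathcal L$ be the mean squared output error under a density compactly supported in $\Omega^n$. For every compact subset of these weights there are $B_0,\nu>0$ such that, on that subset,
\[
\min_h\mathbb E\big[(\kappa(s^h)-\kappa(g))^2\big]
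+\min_h\mathbb E\big[(\kappa(s^h)-\kappa(g^\top))^2\big]\le B_0\,\mathcal L^{\nu}.
\]
\end{corollary}

\section{Discussions}

For exact OT solvers with few heads relative to the prompt length, the resemblance between attention and the transport plan is a consequence of correctness. It does not depend on how the weights were found. Several questions remain.

\emph{Explicit error bounds.} The constants in Corollary~\ref{cor:loss} are not explicit. They cannot be uniform over architectures, since wide networks with one averaging head approximate the task. How accurate must a model of a given size be before the two heads appear?

\emph{Trajectories.} Our theorems describe fixed points. They do not determine the path to a fixed point, and they do not show that training finds a solver. They also require nondegeneracy on all of $\Omega^n$, including prompts with repeated tokens.

\emph{Other encodings.} The proof uses permutation symmetry, so masks and positional encodings need further ideas. Part (c) of Theorem~\ref{thm:main} concerns paired tokens. If sources and targets are separate tokens, the source tokens can serve as sinks for one another.

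\emph{Other tasks.} Lemma~\ref{lem:transfer} applies to any target defined by a nondegenerate system of polynomial and exponential equations. It may give converses for other in-context algorithms.

\begin{thebibliography}{99}\small
\bibitem[Ax(1971)]{ax} J. Ax. On Schanuel's conjectures. \emph{Annals of Mathematics}, 93:252--268, 1971.
\bibitem[Bai et~al.(2019)]{bai} S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. \emph{NeurIPS}, 2019.
\bibitem[Bierstone and Milman(1988)]{bm} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67:5--42, 1988.
\bibitem[Chen and Wang(2026)]{chen} Y. Chen and J. Wang. Equivariance and minimum head counts in looped self-attention. arXiv:2612.43344, 2026.
\bibitem[Cole et~al.(2026)]{cole} F. Cole, D. Wang, Y. Chen, Y. Lu, and R. Lai. In-context operator learning on the space of probability measures. arXiv:2601.09979, 2026.
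\bibitem[Cuturi(2013)]{cuturi} M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem[Daneshmand(2024)]{daneshmand} H. Daneshmand. How do transformers align tokens? Provable optimal transport with transformers. arXiv:2410.19931, 2024.
\bibitem[Furuya et~al.(2025)]{furuya} T. Furuya, M. V. de Hoop, and G. Peyr\'e. Transformers are universal in-context learners. \emph{ICLR}, 2025.
\bibitem[Giannou et~al.(2023)]{giannou} A. Giannou et al. Looped transformers as programmable computers. \emph{ICML}, 2023.
\bibitem[Henry et~al.(2025)]{henry} N. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention: Identifiability and dimension. \emph{ICLR}, 2025.
\bibitem[Jain and Wallace(2019)]{jain} S. Jain and B. Wallace. Attention is not explanation. \emph{NAACL}, 2019.
\bibitem[Kirby(2010)]{kirby} J. Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.}, 42:879--890, 2010.
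\bibitem[Kobayashi et~al.(2020)]{kobayashi} G. Kobayashi, T. Kuribayashi, S. Yokoi, and K. Inui. Attention is not only a weight: Analyzing transformers with vector norms. \emph{EMNLP}, 2020.
\bibitem[Konda(2026a)]{kondaa} P. V. Konda. The identifiability and observability of deep normalized attention. arXiv:2610.09620, 2026.
\bibitem[Konda(2026b)]{kondab} P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
\bibitem[M\'eloux et~al.(2025)]{meloux} M. M\'eloux, S. Maniu, F. Portet, and M. Peyrard. Everything, everywhere, all at once: Is mechanistic interpretability identifiable? \emph{ICLR}, 2025.
\bibitem[Ran-Milo(2026)]{ranmilo} Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. Preprint, 2026.
\bibitem[Sander et~al.(2022)]{sander} M. Sander, P. Ablin, M. Blondel, and G. Peyr\'e. Sinkformers: Transformers with doubly stochastic attention. \emph{AISTATS}, 2022.
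\bibitem[Segol and Lipman(2020)]{segol} N. Segol and Y. Lipman. On universal equivariant set networks. \emph{ICLR}, 2020.
\bibitem[Sinkhorn(1967)]{sinkhorn} R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly}, 74:402--405, 1967.
\bibitem[Tran et~al.(2026)]{tran} V.-H. Tran et al. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.
\bibitem[von Oswald et~al.(2023)]{oswald} J. von Oswald et al. Transformers learn in-context by gradient descent. \emph{ICML}, 2023.
\bibitem[Xiao et~al.(2024)]{xiao} G. Xiao, Y. Tian, B. Chen, S. Han, and M. Lewis. Efficient streaming language models with attention sinks. \emph{ICLR}, 2024.
\bibitem[Xu et~al.(2019)]{xu} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? \emph{ICLR}, 2019.
\end{thebibliography}

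\clearpage
\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Two Aligning Transformers}\label{app:examples}

\paragraph{Three heads.}
This is the construction of \citet{daneshmand} with a centering term added. Suppose that $c$ is a finite sum of products of token-wise functions of $x$ and of $y$. Data token $i$ has state $(u_i,v_i)$. One auxiliary token has zero keys, and its state is reset to zero by the block.

The first head has scores $g_{ij}+u_i+v_j$ between data tokens, and the second has the transposed scores. Let $R_i$ and $R'_j$ be the row and column sums of $(e^{g_{ij}+u_i+v_j})$. With value $1$ on data tokens and $-1$ on the auxiliary token, the heads return $(R_i-1)/(R_i+1)$ and $(R_i'-1)/(R_i'+1)$. A third head has zero scores. Dividing by its weight on the data tokens gives $\mu=\frac1n\sum_i(u_i-v_i)$. For $0<\gamma<1$, update
\begin{equation}\label{eq:solver}
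u_i\leftarrow u_i-\gamma\Big(\frac{R_i-1}{R_i+1}+\mu\Big),\qquad
v_i\leftarrow v_i-\gamma\Big(\frac{R'_i-1}{R'_i+1}-\mu\Big).
\end{equation}
The pair $(\log a,\log b)$, normalized so that $\mu=0$, is a continuous fixed point satisfying (ii). There $A^1=P/2$, so an additional value $2y_j$, set to zero on the auxiliary token, returns $T_i$. The Jacobian of \eqref{eq:solver} is $I-\gamma J$, where
\[
J=\frac12\begin{pmatrix}I&P\\P^\top&I\end{pmatrix}
+\frac1n\begin{pmatrix}\one\\-\one\end{pmatrix}\begin{pmatrix}\one\\-\one\end{pmatrix}^{\!\top}.
\]
Since $P$ is positive and doubly stochastic, the first term has spectrum in $[0,1]$ and kernel spanned by $(\one,-\one)$. The second term acts as $2$ on that vector and as $0$ on its orthogonal complement. Thus the fixed point is stable.

\paragraph{Many heads (proof of Proposition~\ref{prop:sharp}).}
Put $t_{ij}=e^{g_{ij}/(n+1)}$. For $k=1,\dots,n$, use a head with scores $kg_{ij}/(n+1)$ on data tokens and score zero on the auxiliary token. After dividing by the auxiliary weight, token $i$ has $\sum_jt_{ij}^k$ and $\sum_jt_{ij}^kf_j$ for any token-wise feature $f$.

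By Newton's identities, a token-wise polynomial map gives the elementary symmetric functions $e_{i,1},\dots,e_{i,n}$ of $t_{i1},\dots,t_{in}$. Since
\[
e^{g_{ij}}=t_{ij}^{n+1}=\sum_{k=1}^n(-1)^{k-1}e_{i,k}\,t_{ij}^{n+1-k},
\]
the token can compute $\sum_je^{g_{ij}}f_j$. Another $n$ heads give the transposed sums. Take $f=e^v$ and $f=e^vy$ in the first set of heads and $f=e^u$ in the second. With one averaging head, this reproduces \eqref{eq:solver} and its output. Each head has $\kappa(s^h)=\rho\,\kappa(g)$ or $\rho\,\kappa(g^\top)$ with $0\le\rho<1$. By Lemma~\ref{lem:rect}(b) below, none is forward or backward. \qed

\section{Proof of Theorem~\ref{thm:edit}}

\paragraph{Challenge.}
The hypothesis describes the model only on prompts, which have $2nd$ degrees of freedom. A cost matrix has $n^2$. Most edits therefore correspond to no change of the input.

\paragraph{Proof sketch.}
We write the transformer and the OT problem as one system of polynomial and exponential equations. The equality of their outputs survives any small shift of the exponents that respects their linear relations. Permutation symmetry produces many such shifts that affect only attention scores and the cost. Finally, we choose a shift whose average over each group is invisible to all heads except the forward and backward ones. This last step combines moment matching with the indistinguishability arguments used for graph neural networks \citep{xu}.

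\paragraph{Preliminaries.}
The following three lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $\mathcal U\subset\R^N$ be open and connected, and let $w:\mathcal U\to\R^D$ be analytic. Write $f$ for the first $D_0$ coordinates of $w$. Let $F$ be a polynomial map with $D$ components such that $F(z,w,e^f)=0$ on $\mathcal U$. Suppose that the Jacobian of $w\mapsto F(z_0,w,e^f)$ is invertible at $w(z_0)$.

Call $\chi\in\C^{D_0}$ \emph{admissible} if $\nu\cdot\chi=0$ for every integer vector $\nu$ such that $\nu\cdot f$ is constant on $\mathcal U$. For small admissible $\chi$, the unique complex solution near $w(z_0)$ of
\[
F(z_0,w,e^{f+\chi})=0
\]
satisfies $\Gamma(z_0,w,e^{f+\chi})=0$ for every polynomial $\Gamma$ such that $\Gamma(z,w,e^f)=0$ on $\mathcal U$.
\end{lemma}

A \emph{rectangle} is a matrix $(e_i-e_{i'})(e_j-e_{j'})^\top$, where $e_i$ is a standard basis vector and $i,i',j,j'$ are distinct.

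\begin{lemma}[Rectangles]\label{lem:rect}
Let $n\ge4$.
\begin{enumerate}
\item[(a)] Rectangles span the matrices with zero diagonal, zero row sums and zero column sums.
\item[(b)] The functions $\kappa(g)$ and $\kappa(g^\top)$ are linearly independent. A head with scores $s$ is forward if and only if $\kappa(s)=\kappa(g)$, equivalently $\kappa(s^\top)=\kappa(g^\top)$. It is backward if and only if $\kappa(s^\top)=\kappa(g)$, equivalently $\kappa(s)=\kappa(g^\top)$.
\end{enumerate}
\end{lemma}

For $\tau\in\C^r$ and $\rho\in\R$, put $\Psi_\rho(\tau)=\sum_{t=1}^r(e^{\rho\tau_t}-1)$.

\begin{lemma}[Moment matching]\label{lem:moment}
For distinct nonzero reals $\rho_1,\dots,\rho_{r-1}$, the map
\[
\tau\longmapsto\Big(\sum_t\tau_t,\ \Psi_{\rho_1}(\tau),\dots,\Psi_{\rho_{r-1}}(\tau)\Big)
\]
sends every neighborhood of $0\in\C^r$ onto a neighborhood of $0$.
\end{lemma}

\paragraph{Step 1: One system of equations.}
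Let $w$ list the states, the intermediate scalars of the block, the intermediate scalars used to compute $g$, and the scalings $a,b$. Each token-wise operation is described by one polynomial equation in these variables and their exponentials. For example, $w_2=\log w_1$ is written $e^{w_2}=w_1$, and rational powers are cleared. The same applies to scores and to the cost. A head output is described by
\begin{equation}\label{eq:head}
o_i\sum_je^{s_{ij}}=\sum_je^{s_{ij}}V_j ,
\end{equation}
with no separate variables for the weights $A_{ij}$. Add the equations that identify new states with old states, and
\begin{equation}\label{eq:scale}
a_i\sum_je^{g_{ij}}b_j=1\quad(i\le n),\qquad
b_j\sum_ie^{g_{ij}}a_i=1\quad(j<n),\qquad b_n=1 .
\end{equation}

This square system has an invertible Jacobian. Each equation for an intermediate scalar has a nonzero derivative in the variable it defines. Eliminating these variables leaves $I-\partial_S\Phi$ and the linearization of \eqref{eq:scale}. In the latter, relative variations $\dot a,\dot b$ satisfy $\dot a+P\dot b=0$ and $\dot b+P^\top\dot a=0$, where the omitted column equation follows by summation. Hence $\dot b=P^\top P\dot b$, so $\dot b$ is constant. Since $\dot b_n=0$, both variations vanish.

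Lemma~\ref{lem:transfer} therefore applies on $\mathcal U=\Omega^n$. We use it for the identities
\begin{equation}\label{eq:output}
\text{output}_i=a_i\sum_je^{g_{ij}}b_jy_j .
\end{equation}
The cost uses no exponentials or logarithms. Thus every exponentiated variable, other than the $g_{ij}$ and the scores between data tokens, is \emph{attached to at most one data token}. By (ii), it is invariant under all permutations that fix that token.

\paragraph{Step 2: Admissible biases.}
Consider the finitely many functions $\kappa(g)$, $\kappa(g^\top)$, $\kappa(s^h)$ and $\kappa((s^h)^\top)$. Choose a real linear functional $\theta$ on analytic functions that equals $1$ on $\kappa(g)$ and differs from $1$ on every listed function unequal to $\kappa(g)$. This is possible because only finitely many proper hyperplanes must be avoided before normalizing. Put
\[
\alpha_h=\theta(\kappa(s^h)),\qquad\beta_h=\theta(\kappa((s^h)^\top)),\qquad\beta_0=\theta(\kappa(g^\top))\ne1 .
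\]
By Lemma~\ref{lem:rect}(b), forward heads have $(\alpha_h,\beta_h)=(1,\beta_0)$ and backward heads have $(\beta_0,1)$. For all other heads, neither coefficient is $1$.

Permutations act on functions by $(\pi f)(z_1,\dots,z_n)=f(z_{\pi(1)},\dots,z_{\pi(n)})$. For a rectangle $R=(e_i-e_{i'})(e_j-e_{j'})^\top$, choose $\pi$ sending $i,i',j,j'$ to $1,2,3,4$, and define
\[
\delta_R(f)=\theta\big(\pi\,(1-(i\,i'))\,(1-(j\,j'))\,f\big).
\]
A function fixed by either transposition is annihilated. This includes constants and variables attached to at most one data token. If $s$ is $g$ or some $s^h$, then $\pi s_{kl}=s_{\pi(k)\pi(l)}$ for every permutation, and hence
\[
\delta_R(s_{kl})=\theta(\kappa(s))\,R_{kl}+\theta(\kappa(s^\top))\,R_{lk}.
\]
Evaluating $\delta_R$ on the exponentiated variables gives an admissible vector, because $\delta_R$ is linear and annihilates constants. Admissible vectors form a complex linear space. Lemmas~\ref{lem:transfer} and~\ref{lem:rect}(a) now give the following statement.

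\begin{quote}
$(\ast)$ Let $B$ be a small complex matrix with zero diagonal, row sums and column sums. Inside the exponentials, replace each $s^h$ by $s^h+\alpha_hB+\beta_hB^\top$, and replace $g$ by $g+B+\beta_0B^\top$. The nearby solution of the modified system satisfies the modified identities \eqref{eq:output}.
\end{quote}

\paragraph{Step 3: Hiding the bias from the other heads.}
Let $r=2H+3$, so that $m\ge2r+1$. The set $\{1,\beta_0\}\cup\{\alpha_h,\beta_h:h\le H\}$ has at most $r-1$ elements. Write $E_{IJ}$ for the value of $E$ on $G_I\times G_J$. By Lemma~\ref{lem:moment}, with extra exponents added if needed, there are small vectors $\tau^{IJ}\in\C^r$ with
\[
\sum_t\tau^{IJ}_t=0,\qquad\Psi_1(\tau^{IJ})=m(e^{E_{IJ}}-1),\qquad\Psi_\rho(\tau^{IJ})=0
\]
for every other $\rho$ in this set. For $\rho=0$ the last condition is automatic.

Label the tokens of $G_I$ by $(I,l)$ with $l\in\mathbb Z/m\mathbb Z$. Set
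\[
B_{(I,l),(J,l+t)}=\tau^{IJ}_t\qquad(1\le t\le r),
\]
and set all other entries to zero. This matrix meets the conditions of $(\ast)$. The offsets $1,\dots,r$ and $-1,\dots,-r$ are distinct modulo $m$, so $B$ and $B^\top$ have disjoint supports. Therefore, for $i\in G_I$,
\begin{equation}\label{eq:lump}
\sum_{j\in G_J}e^{\alpha B_{ij}+\beta B_{ji}}=m+\Psi_\alpha(\tau^{IJ})+\Psi_\beta(\tau^{JI}).
\end{equation}
The right side is $me^{E_{IJ}}$ for $(\alpha,\beta)=(1,\beta_0)$ and $me^{E_{JI}}$ for $(\beta_0,1)$. It is $m$ for the coefficients of every other head.

\paragraph{Step 4: Comparing the two systems.}
Edit the heads as in the theorem, and replace $g$ by $g+E$ in \eqref{eq:scale}. By the implicit function theorem, this system has a unique solution $w_E$ near the original one. The edited transformer is invariant under permutations within groups. By uniqueness, its representations are constant on groups. So are the scalings, since the kernel has identical rows and identical columns within each group.

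Group the terms of \eqref{eq:head}, \eqref{eq:scale} and \eqref{eq:output} accordingly. By \eqref{eq:lump}, each sum has the same value at $w_E$ under the edit $E$ as under the biases in $(\ast)$. Terms involving a token outside the groups are unchanged in both systems. Thus $w_E$ is also the nearby solution in $(\ast)$, and
\[
\text{output}_i=a_i\sum_je^{g_{ij}+E_{ij}}b_jy_j
\]
holds at $w_E$. These are the matched points for $C-\lambda E$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

For each missing component we find an edit that the model cannot see but that changes the correct answer.

\paragraph{The prompt.}
Let $m=\lfloor n/3\rfloor\ge4H+7$. Choose disjoint sets $G_1,G_2,G_3$ of $m$ data tokens. Let $U=G_1\cup G_2$, and let $U'$ consist of the remaining data tokens. Then $|U'|\le m+2<|U|$. Take all $x_i$ equal, and take $y_j=y$ on $U$ and $y_j=y'\ne y$ on $U'$. The plan is uniform, so every output is the mean $\bar y$ of the $y_j$. By (ii), all representations are constant on $U$ and on $U'$.

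Use the edit $e^{E_{ij}}=1+\varepsilon\psi_i\varphi_j$ with small $\varepsilon>0$, where
\begin{center}
\begin{tabular}{lll}
\toprule
Missing component & $\psi$ & $\varphi$\\
\midrule
Forward head & $\one_{G_1}-\one_{G_2}$ & $\one_{G_3}$\\
Backward head & $\one_{G_3}$ & $\one_{G_1}-\one_{G_2}$\\
Auxiliary token & $\varphi$ & $(|U|\one_{G_1}+|U'|\one_{G_3})/m$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The model does not see the edit.}
In the first case only backward heads are edited. Their unnormalized weights are multiplied by $1+\varepsilon\varphi_i\psi_j$. Since $\psi$ sums to zero on both $U$ and $U'$, neither sum in \eqref{eq:head} changes. The second case is the same with $\varphi$ and $\psi$ exchanged.

In the third case, $\varphi$ has mean one on both $U$ and $U'$, and there are no other tokens. For an edited head, both sums in \eqref{eq:head} are multiplied by $1+\varepsilon\varphi_i$, which cancels.

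By induction through the sublayers, the original fixed point and its outputs are unchanged in all three cases.

\paragraph{The correct answer changes.}
The original kernel has rank one and can be absorbed into the scalings. So the edited plan has the form
\[
\widetilde P=\diag(\tilde a)(\one\one^\top+\varepsilon\psi\varphi^\top)\diag(\tilde b),\qquad\tilde a,\tilde b>0 .
\]
By Theorem~\ref{thm:edit}, all its matched points equal $\bar y$. Put $\xi=\one_U/|U|-\one_{U'}/|U'|$. Since $y_j-\bar y$ is $\xi_j$ times a fixed nonzero vector, $\widetilde P\xi=0$. The vectors $\one$ and $\psi$ are linearly independent, so
\begin{equation}\label{eq:contra}
\sum_j\varphi_j\tilde b_j\xi_j=0 .
\end{equation}
In the first case this sum is negative, a contradiction. In the other two cases $\langle\psi,\tilde a\rangle>0$, and the column constraints give
\[
1/\tilde b_j=\langle\one,\tilde a\rangle+\varepsilon\varphi_j\langle\psi,\tilde a\rangle .
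\]
Thus $\tilde b_j$ is a strictly decreasing function of $\varphi_j$. But \eqref{eq:contra} says that $\tilde b$ takes the same value on $G_1$ and $G_2$ in the second case, and on $G_1$ and $G_3$ in the third. In both cases $\varphi$ differs between those groups. This proves (a)--(c), since no head is both forward and backward by Lemma~\ref{lem:rect}(b).

\paragraph{Rank of the cost.}
Suppose that a forward head has dimension $d_h\le n/2-2$. The backward case follows by transposition. Fix $(x_0,y_0)\in\Omega$ and let
\[
\tilde c(x,y)=c(x,y)-c(x,y_0)-c(x_0,y)+c(x_0,y_0).
\]
Place $x_0$ and any $d_h+1$ points of $X$ in $d_h+2$ tokens. Place $y_0$ and any $d_h+1$ points of $Y$ in another $d_h+2$ tokens. By \eqref{eq:forward}, the resulting values of $-\tilde c/\lambda$ are inner products of query differences with key differences. Hence every minor of $\tilde c$ of order $d_h+1$ vanishes.

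Choose a nonsingular matrix $N=(\tilde c(\hat x_k,\hat y_l))_{kl}$ of maximal order, which is at most $d_h$. Expanding its bordered determinant gives
\begin{equation}\label{eq:rank}
\tilde c(x,y)=\sum_{k,l}\tilde c(x,\hat y_l)\,(N^{-1})_{lk}\,\tilde c(\hat x_k,y).
\end{equation}

\paragraph{Diagonal entries.}
For this head, write $W=s^h-g=p^h\one^\top+\one(q^h)^\top+\diag(\zeta)$. For distinct $i,j,l$ we have $\zeta_i=W_{ii}-W_{ij}-W_{li}+W_{lj}$, so $\zeta_i$ is analytic in the prompt. Let $\Pi=I-\one\one^\top/n$. By \eqref{eq:rank}, the matrix $\Pi\diag(\zeta)\Pi=\Pi W\Pi$ has rank at most $2d_h<n-2$. If no $\zeta_i$ vanished, its rank would be at least $n-2$. Thus $\prod_i\zeta_i=0$ on $\Omega^n$. By analyticity one factor vanishes identically, and by symmetry all do. \qed

\section{Proof of Theorem~\ref{thm:dual}}

Call a maximal set of identical data tokens a \emph{type}. The representations, scalings and matched points are constant on types. Comparing two tokens of one type in \eqref{eq:forward} shows that the offsets are constant on types too. Each diagonal score equals the score between two tokens of the same type, so \eqref{eq:forward} and its backward version also hold for $i=j$ on this prompt.

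Let $\mathcal F\subset\R^n$ be spanned by the vectors $(e^{q^h_j}\ell(V^h_j))_j$, with $h$ forward and $\ell$ affine. Define $\mathcal B$ in the same way from the backward heads. We must show that $b\in\mathcal F$ and $a\in\mathcal B$.

In each type $t$ choose disjoint groups $G_t,G_t'$ of size $4H+7$, and put $\sigma_t=\one_{G_t}-\one_{G'_t}$. This vector is orthogonal to both $\mathcal F$ and $\mathcal B$. Call a linear combination of the vectors $\one_{G_t}+\one_{G'_t}$ a \emph{probe}. Probes realize every linear functional on vectors that are constant on types.

Let $M_{ij}=e^{g_{ij}}$. Consider a small edit allowed by Theorem~\ref{thm:edit} that replaces $M$ by $M+\Delta$, where $\Delta\mathcal F=0$ and $\Delta^\top\mathcal B=0$. It changes neither sum in \eqref{eq:head} for any head. The fixed point is therefore unchanged, and by Theorem~\ref{thm:edit} so are the matched points. If $\tilde a,\tilde b$ are the new scalings, this gives
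\begin{equation}\label{eq:same}
\sum_j(M+\Delta)_{ij}\,\tilde b_j\,(y_j-T_i)=0\qquad\text{for all }i.
\end{equation}
The new scalings are constant on groups. We normalize them to tend to $a,b$ as $\Delta\to0$.

\paragraph{The vector $b$.}
Let $\varphi$ be a probe orthogonal to $\mathcal F$, and take $\Delta=\varepsilon\sigma_t\varphi^\top$. Subtract \eqref{eq:same} for a row in $G'_t$ from the same equation for a row in $G_t$. Divide by $2\varepsilon$ and let $\varepsilon\to0$. We obtain
\[
\sum_j\varphi_jb_jy_j=\langle\varphi,b\rangle\,T_t\qquad\text{for every type }t.
\]
Two types have different matched points, so $\langle\varphi,b\rangle=0$. Hence $b\in\mathcal F$.

\paragraph{The vector $a$.}
The $y_j$ are not all equal. Choose a type $t$ that maximizes $\|y_t\|$. Since $P$ is positive, $\|T_t\|<\|y_t\|$, so $T_t\ne y_t$. Let $\psi$ be a probe orthogonal to $\mathcal B$, and take $\Delta=\varepsilon(\psi+\sigma_t)\sigma_t^\top$.

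Rows of $M+\Delta$ in $G_t$ and $G'_t$ differ by $2\varepsilon\sigma_t^\top$. Thus \eqref{eq:same} gives $\langle\sigma_t,\tilde b\rangle(y_t-T_t)=0$, and $\tilde b$ agrees on the two groups. The row constraints then show that $\tilde a$ agrees on them, so $\langle\sigma_t,\tilde a\rangle=0$. Comparing the column constraints on the two groups gives $\langle\psi+\sigma_t,\tilde a\rangle=0$. Letting $\varepsilon\to0$ yields $\langle\psi,a\rangle=0$. Hence $a\in\mathcal B$.

With one forward head, $A_{ij}\ell(V_j)$ is a positive multiple, depending only on $i$, of $e^{g_{ij}}b_j$. Normalizing the rows gives $P$. \qed

\section{Proofs of the Corollaries}

\paragraph{Corollary~\ref{cor:cost}.}
If $c$ has finite rank, then so does $\tilde c$, and \eqref{eq:rank} expresses $c$ through token-wise factors. The three-head model of Appendix~\ref{app:examples} applies. Conversely, suppose that $n\ge12H+21$ and all heads have dimension at most $n/2-2$. Theorem~\ref{thm:main}(a) and \eqref{eq:rank} show that $c$ has finite rank.

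For even integers $p$, the cost $\|x-y\|^p$ is a polynomial and has finite rank. For other $p$, finite rank would give a nontrivial linear relation on $Y$ among functions $y\mapsto\|x_l-y\|^p$ with distinct centers $x_l$. The relation extends analytically to the complement of the centers, which is connected because $d\ge2$. One of the functions would then extend analytically across its own center. This is impossible, since $|t|^p$ is not analytic at $t=0$. \qed

\paragraph{Corollary~\ref{cor:loss}.}
The implicit function theorem gives joint analyticity in the weights and the prompt. Since the density has compact support, $\mathcal L$ and $D_h=\mathbb E[(\kappa(s^h)-\kappa(g))^2]$ are analytic in the weights. By Theorem~\ref{thm:main}, $\prod_hD_h$ vanishes wherever $\mathcal L$ does.

We use the \L{}ojasiewicz inequality \citep[Theorem~6.4]{bm}: if $f_1,f_2$ are analytic near a closed ball and $f_2$ vanishes on the zeros of $f_1$, then $|f_2|^k\le B_1|f_1|$ on the ball for some $k,B_1>0$. Cover the compact set by finitely many such balls and use $(\min_hD_h)^H\le\prod_hD_h$. The backward term is handled identically. \qed

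\section{Proofs of the Lemmas}\label{app:lemmas}

\paragraph{Lemma~\ref{lem:transfer}.}
We use the following case of \citet[Theorem~3]{ax}. If analytic functions $f_1,\dots,f_k$ on a connected open subset of $\R^N$ are linearly independent over $\mathbb Q$ modulo constants, then
\[
\operatorname{trdeg}_{\C}\C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})\ \ge\ k+\operatorname{rank}(\partial f_i/\partial z_j),
\]
where the rank is the generic rank. Combining this inequality with nondegenerate exponential systems is a standard technique in the theory of exponential fields; see \citet{kirby}.

Let $k_0$ be the dimension of the $\mathbb Q$-span of the coordinates of $f$ modulo constants. This is also the complex dimension of the space of admissible vectors. Choose a basis among these coordinates. Extend it by $k_1$ coordinates of $z$ to a basis for the span of $f$ and $z$ modulo constants. The Jacobian of this basis has rank $N$, so Ax's theorem gives transcendence degree at least $k_0+k_1+N$. Removing the $k_1$ added exponentials leaves
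\[
\operatorname{trdeg}_{\C}\C(z,f,e^f)\ge k_0+N.
\]
Let $\mathcal V$ be the complex Zariski closure of $\{(z,w(z),e^{f(z)}):z\in\mathcal U\}$. It is irreducible, because analytic functions on $\mathcal U$ form an integral domain. Hence it has dimension at least $k_0+N$ at each of its points.

Near the point above $z_0$, write the last $D_0$ coordinates as $t=e^{f+\chi}$ with $\chi$ small. By the holomorphic implicit function theorem, $\{F=0\}$ is locally a complex manifold with coordinates $(z,\chi)$. It contains the germ of $\mathcal V$.

Suppose that $\nu$ is an integer vector and $\nu\cdot f$ equals a constant $\eta$ on $\mathcal U$. Then the algebraic relations $\nu\cdot f=\eta$ and $t^\nu=e^\eta$ hold on this germ. So $e^{\nu\cdot\chi}=1$, and $\nu\cdot\chi=0$ for small $\chi$. Apply this to a finite set of generators of the lattice of such $\nu$. The germ of $\mathcal V$ then lies in the submanifold on which $\chi$ is admissible, which has dimension $N+k_0$. A proper analytic subgerm of a manifold has smaller dimension, so the two germs coincide. Every polynomial $\Gamma$ in the statement vanishes on $\mathcal V$, and the lemma follows. \qed

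\paragraph{Lemma~\ref{lem:rect}.}
Let $W$ be orthogonal to every rectangle. For $i\ne i'$, the difference $W_{ij}-W_{i'j}$ does not depend on $j\notin\{i,i'\}$. Call it $\omega(i,i')$. Using a column outside three given rows shows that $\omega(i,i')+\omega(i',i'')=\omega(i,i'')$. Hence $\omega(i,i')=p_i-p_{i'}$ for some vector $p$. Then $W_{ij}-p_i$ does not depend on $i\ne j$, so $W_{ij}=p_i+q_j$ off the diagonal. Conversely, every such matrix is orthogonal to all rectangles. Taking orthogonal complements proves (a).

For (b), permutation symmetry shows that $\kappa(s)=\kappa(g)$ on $\Omega^n$ exactly when $s-g$ is orthogonal to every rectangle on every prompt. This is \eqref{eq:forward}. The other equivalences follow by transposition. Finally, $\kappa(g)$ is nonzero because $c$ is not of the form $c_1(x)+c_2(y)$. It is nonconstant because it vanishes when $x_1=x_2$. It depends only on $(x_1,x_2,y_3,y_4)$, whereas $\kappa(g^\top)$ is a nonconstant function of $(x_3,x_4,y_1,y_2)$. They are therefore linearly independent. \qed

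\paragraph{Lemma~\ref{lem:moment}.}
The map is symmetric and holomorphic, so it is a holomorphic function of the power sums $p_k=\sum_t\tau_t^k$ for $1\le k\le r$. For $k>r$, the power sum $p_k$ is a weighted homogeneous polynomial of weight $k$ in $p_1,\dots,p_r$, and so has no linear term. Thus the linear part of $\Psi_\rho$ in these coordinates is $\sum_{k=1}^r\rho^kp_k/k!$.

The first component of the map is $p_1$. The matrix $(\rho_l^k/k!)$ with $1\le l\le r-1$ and $2\le k\le r$ is a rescaled Vandermonde matrix and is invertible. By the inverse function theorem, every small target is attained at small power sums. Newton's identities and continuity of polynomial roots show that these power sums come from a small $\tau\in\C^r$. \qed

\end{document}
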